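# Weakly approaching bootstrap laws without normalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S_n$ be a sum of $n$ independent real random variables with a common non-degenerate law $F$. We determine when the bootstrap law of the centred sum, with no normalization, weakly approaches the law of $S_n-b_n$ for constants $b_n$. This property is equivalent to consistency on every Borel set. With suitable $b_n$ it holds in probability in exactly two cases. In the first, some convolution power of $F$ is non-singular and $F$ is attracted to the normal law. In the second, $F$ is carried by a finitely generated group and the vector of its integer coordinates is attracted to the normal law under matrix normalization. It holds almost surely exactly when, in addition, $F$ (respectively the coordinate vector) has a finite second moment. Singular laws are excluded by means of Taylor's critical point theorem for measure algebras. A sufficient condition is also given for schemes of series.

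**Key words:** weakly approaching sequences, random distribution laws, resampling, generalized characters, domain of attraction

**AMS subject classification:** Primary 62F40; secondary 60F05, 60B10, 43A10

## 1 Introduction

A resampling method is usually justified by showing that the normalized statistic and its resampled version have the same limit law. Belyaev [1] and Belyaev and Sjöstedt-de Luna [2] required instead that the two sequences of laws weakly approach each other, partly in order to avoid stabilizing transformations. Their continuity theorems and the Central Limit Resampling Theorem (CLRT) concern uniformly tight sequences, so a sum must still be brought to the right order of magnitude. The definition itself needs no tightness. We ask when the bootstrap law of a sum weakly approaches the true law if no normalization is applied.

For non-random laws that are not tight, approach on all bounded continuous functions is a very strong requirement, see D'Aristotile, Diaconis and Freedman [5] and Davydov and Rotar [6]. For continuous data the bootstrap law is even singular to the true law. However, in [1, 2] the test function is fixed before the data are seen, and this leaves room for a positive answer.

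Theorems 1 and 2 in Section 2 answer the question for independent identically distributed (i.i.d.) non-degenerate summands. Weak approach without normalization is equivalent to consistency on every Borel set. It holds in probability, for suitable centring constants, exactly when one of the following is true:

- some convolution power of the law is non-singular, and the law is attracted to the normal law;
- the law is an injective additive image, up to a shift, of a law on $\mathbb Z^d$ attracted to the $d$-dimensional normal law under matrix normalization.

Almost sure approach requires in addition a finite second moment, on the line or on $\mathbb Z^d$ respectively. Thus the bootstrap is almost surely consistent on every Borel set for each law with a density and finite variance. It fails for the Cantor law and for some bounded laws on the rationals. Theorem 3 extends the CLRT to all Borel sets when a fixed proportion of the summands have a uniform component.

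The closest earlier results concern normalized sums and weak convergence. Giné and Zinn [7], Csörgő and Mason [4] and Hall [11] identified the roles of the normal domain of attraction and of finite variance. Sepanski [16] treated random vectors and Mammen [14] treated triangular arrays. None of these criteria distinguishes one bounded law from another. The non-singularity condition is that of Prokhorov's central limit theorem in total variation [15]. There its necessity is immediate, because the limit has a density. Here two singular laws could conceivably approach each other, and excluding this is the main part of the proof. The sufficiency part uses the standard method of local limit theorems (see Griffin [9] for matrix normalization) and the known device of independent bootstrap replicates (see Bücher and Kojadinovic [3]).

We write $\mathcal L(Y)$ for the law of a random variable (r.v.) $Y$, ch.f. for characteristic function, $I(\cdot)$ for an indicator and $a\wedge b$ for a minimum. The set of Borel functions $c:\mathbf R\to\mathbf C$ with $|c|\le1$ is $\mathcal B$, and $\|\mu\|:=\sup_{c\in\mathcal B}|\int c\,d\mu|$. Positive constants $C,c_0$ may change from line to line.

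Until Theorem 3, and except in Lemma 6, $X,X_1,X_2,\dots$ are i.i.d. with a non-degenerate law $F$. We put $\mathbf X_n:=(X_1,\dots,X_n)$ and $S_n:=X_1+\dots+X_n$, and $(b_n)$ is a given real sequence. Let $J_1,\dots,J_n$ be independent uniform draws from $\{1,\dots,n\}$, independent of the data. Let $M_i$ be the number of draws equal to $i$, and $K_i:=M_i-1$. The centred bootstrap sum is
$$T_n:=\sum_{j=1}^nX_{J_j}-S_n=\sum_{i=1}^nK_iX_i .\tag{1}$$
Probability and expectation given the data are denoted by $P^*$ and $E^*$.

## 2 Weakly approaching laws of unnormalized sums

We use two elementary properties of the weights.

**(W1)** For fixed $k$, the r.v.'s $K_1,\dots,K_k$ converge in law to independent r.v.'s with probabilities $p_j:=e^{-1}/(j+1)!$, $j\ge-1$. Also $P(K_1=j)\le ep_j$.

**(W2)** Take disjoint pairs $\{i,i'\}$ of indices, and condition on the totals $M_i+M_{i'}$ and on all counts outside the pairs. Then the pairs are independent, and each total is split binomially with parameter $1/2$.

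**Definition 1** ([1, 2]) We write $\mathcal L(T_n\mid\mathbf X_n)\xrightarrow{wa(P)}\mathcal L(S_n-b_n)$ if, for every bounded continuous $c$,
$$E^*c(T_n)-Ec(S_n-b_n)\to0\tag{2}$$
in probability. We write $wa(as)$ if, for every such $c$, (2) holds almost surely.

Put
$$\Delta_n(c):=E|E^*c(T_n)-Ec(S_n-b_n)|,\qquad\Delta_n:=\sup_{c\in\mathcal B}\Delta_n(c),$$
and $\lambda_n:=\mathcal L(T_n)+\mathcal L(S_n-b_n)$. Then $\Delta_n(\cdot)$ is a seminorm, and
$$\Delta_n(c)\le\int|c|\,d\lambda_n,\qquad\|\mathcal L(T_n)-\mathcal L(S_n-b_n)\|\le\Delta_n.\tag{3}$$
The concentration function of $S_m$ tends to zero, and the number of $i$ with $K_i=1$ tends to infinity in probability. Hence $\lambda_n([-r,r])\to0$ for each $r$.

**Lemma 1** *Approach $wa(P)$ implies $\Delta_n\to0$. Approach $wa(as)$ implies that (2) holds almost surely for each $c\in\mathcal B$.*

**Proof.** The first assertion is a gliding hump argument. Suppose that $\Delta_n>5\varepsilon$ infinitely often, and let $r_0=n_0=0$. Given $r_{k-1}$, choose $n_k>n_{k-1}$ with $\Delta_{n_k}>5\varepsilon$ and $\lambda_{n_k}([-r_{k-1},r_{k-1}])<\varepsilon$. By (3) and approximation in $L^1(\lambda_{n_k})$, there is a continuous $c_k\in\mathcal B$ with compact support in $\{|x|>r_{k-1}\}$ and $\Delta_{n_k}(c_k)>3\varepsilon$. Choose $r_k>r_{k-1}+1$ so that $(-r_k,r_k)$ contains this support and $\lambda_{n_k}(|x|\ge r_k)<\varepsilon$. Then $c=\sum c_k$ is continuous and bounded, and $\Delta_{n_k}(c)>\varepsilon$ for all $k$. This contradicts $wa(P)$.

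Under $wa(as)$, compactly supported test functions show that $P^*(|T_n|\le r)\to0$ a.s. for each $r$. Choose increasing $n_k$ with
$$P\Big(\sup_{n\ge n_k}P^*(|T_n|\le k)>1/k\Big)<2^{-k},\qquad\sup_{n\ge n_k}P(|S_n-b_n|\le k)<1/k,$$
and put $r_n=k$ for $n_k\le n<n_{k+1}$. Almost surely, both laws in (2) give vanishing mass to $[-r_n,r_n]$. The measure $\lambda:=\sum_{n\ge n_1}I(|x|>r_n)\lambda_n$ is locally finite. So for $c\in\mathcal B$ there is a bounded continuous $c'$ with $\int|c-c'|\,d\lambda<\infty$. It follows that $E^*|c-c'|(T_n)\to0$ a.s. and $E|c-c'|(S_n-b_n)\to0$. Hence (2) passes from $c'$ to $c$. $\square$

We next study the restrictions that $\Delta_n\to0$ places on $F$.

**Definition 2** A Borel function $V:\mathbf R\to[0,\infty]$ with $V(0)=0$ is *additive* if, for all $n$ and all integers $k_1,\dots,k_n,j$,
$$V(k_1X_1+\dots+k_nX_n+jb_n)=\sum_{i=1}^nV(k_iX_i)\quad\text{a.s.}\tag{4}$$
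It is *finite* if $V(X)<\infty$ a.s.

If $V$ is additive, then so are the dilates $V(j\,\cdot)$, $j\in\mathbb Z$, and the function
$$\bar V(x):=\sum_{k\ge-1}p_kV(kx).$$

**Lemma 2** *If $\Delta_n\to0$, there is a $\delta>0$ such that no additive $V$ satisfies $0<P(V(X)=\infty)<\delta$.*

**Proof.** Otherwise there are additive $V_j$ with $0<q_j:=P(V_j(X)=\infty)\to0$. Take $n=\lceil1/q_j\rceil$ and $c=I(V_j<\infty)$. Then $Ec(S_n-b_n)=(1-q_j)^n\to e^{-1}$.

Fix $k$ with $(1-p_1)^k<e^{-1}/2$. The probability that $V_j(X_i)=\infty$ for at least $k$ indices $i\le n$ has a positive limit. On this event, (4) and exchangeability of the weights give
$$E^*c(T_n)\le P(K_1\ne1,\dots,K_k\ne1)\to(1-p_1)^k .$$
This contradicts $\Delta_n\to0$. $\square$

**Lemma 3** *If $\Delta_n\to0$, then every finite additive $V$ satisfies $V(X)=0$ a.s.*

**Proof.** Put $R_n:=\sum_iV(K_iX_i)$. By (3) and (4), the laws of $R_n$ and $\sum_iV(X_i)$ are at distance at most $\Delta_n$. In particular $P(R_n=\infty)\to0$, so $V(k\,\cdot)$ is finite for $k\ge-1$. Applying this to $V(-\,\cdot)$ shows that all dilates of $V$ are finite.

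*Step 1: a scale.* We choose $s_n>0$ such that, for large $n$,
$$nE(s_nV(X)\wedge1)^2\le1/4.\tag{5}$$
If $EV(X)^2<\infty$, let $s_n$ be a small fixed multiple of $n^{-1/2}$. If $EV(X)^2=\infty$, choose $s_n$ by continuity to give equality in (5). In that case $s_n\to0$, and $ns_n^2\to0$ because $E(V(X)\wedge s_n^{-1})^2\to\infty$.

Let $m_n:=nE(s_nV(X)\wedge1)\le\sqrt n/2$. By (5), the probability that some $s_nV(X_i)$ exceeds 1 is at most $1/4$. The sum of the truncated variables has mean $m_n$ and variance at most $1/4$. Hence $P(|s_n\sum_iV(X_i)-m_n|\le1)\ge1/2$, and for large $n$
$$P(|s_nR_n-m_n|\le1)\ge1/3.\tag{6}$$

The r.v. $Z_n:=\sum_i(s_nV(K_iX_i)\wedge1)$ changes by at most 1 when one observation is changed, and by at most 2 when one draw is changed. By the Efron–Stein inequality, $\operatorname{Var}Z_n\le3n$. By (6), $Z_n\le m_n+1$ with probability at least $1/3$. Chebyshev's inequality now gives $EZ_n=O(\sqrt n)$, that is,
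$$E(s_nV(K_1X_1)\wedge1)=O(n^{-1/2}).\tag{7}$$

*Step 2: the influence of one observation.* Let $\psi=\tanh$, with $\psi(\infty)=1$. Apply the definition of $\Delta_n$ to $c=\psi(s_nV-m_n)$. It shows that $G_n:=E^*\psi(s_nR_n-m_n)$ has variance at most $2\Delta_n$. Put
$$W_n:=s_n\sum_{i\ge2}V(K_iX_i)-m_n,\qquad D_n(x):=E\big[\psi(W_n+s_nV(K_1x))-\psi(W_n)\big].$$
Then $E(G_n\mid X_i)=E\psi(W_n)+D_n(X_i)$, so Bessel's inequality gives $n\operatorname{Var}D_n(X)\le\operatorname{Var}G_n$. Also $0\le D_n(x)\le2E(s_nV(K_1x)\wedge1)$. With (7) this yields
$$\operatorname{Var}\big(\sqrt nD_n(X)\big)\to0,\qquad E\sqrt nD_n(X)=O(1).\tag{8}$$

Given $K_1=k$, the counts $M_2,\dots,M_n$ come from $n-1-k$ uniform draws from $\{2,\dots,n\}$. Use the same sequence of draws for $k$ and for $0$. At most $|k|$ counts then differ. These counts are bounded in probability, and the corresponding observations have law $F$. Since all dilates of $V$ are finite and $s_n\to0$, the two versions of $W_n$ differ by $o_P(1)$. Therefore, with $\kappa_n:=E\psi'(W_n)$,
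$$E(\psi'(W_n)\mid K_1=k)-\kappa_n\to0\quad(k\ge-1),\qquad\liminf\kappa_n>0.\tag{9}$$
The last relation follows from (6), since $W_n=s_nR_n-m_n+o_P(1)$.

*Step 3: $EV(X)^2$ is finite.* Suppose it is not. We have $\psi'(w+u)\ge e^{-2}\psi'(w)$ for $0\le u\le1$. Keeping only the event $K_1=1$ and using (9), we get $D_n(x)\ge c_0(s_nV(x)\wedge1)$ for all $x$ and all large $n$. By (8) the r.v.'s $nD_n(X)^2$ are uniformly integrable, hence so are $n(s_nV(X)\wedge1)^2$. But the latter tend to zero a.s. and have mean $1/4$. This is a contradiction.

*Step 4: $\bar V(X)$ is constant.* Now $s_n$ is a fixed multiple of $n^{-1/2}$. By (7) and Fatou's lemma, $E\bar V(X)<\infty$. Split $D_n(x)/s_n$ according to the value $k$ of $K_1$. The $k$th term is at most $ep_kV(kx)$. So (9) and dominated convergence give
$$D_n(x)/s_n-\kappa_n\bar V(x)\to0\qquad\text{whenever }\bar V(x)<\infty.$$
By (8), $(D_n(X_1)-D_n(X_2))/s_n\to0$ in probability. Hence $\bar V(X_1)=\bar V(X_2)$ a.s., and $\bar V(X)$ is a.s. constant.

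*Step 5: conclusion.* Steps 1–4 apply to every dilate of $V$. Thus $\bar V(jX)=v_j$ a.s. for finite constants $v_j\ge0$, with $v_0=0$. Consequently $\bar V(S_n-b_n)=nv_1$ a.s., and by (3)
$$P\Big(\sum_iv_{K_i}=nv_1\Big)\to1 .$$
The event $M_1+M_2=2$ has limiting probability $2e^{-2}$. Given this event and the other counts, $v_{K_1}+v_{K_2}$ equals $0$ or $v_1+v_{-1}$, with probability $1/2$ each. Hence $v_1=0$, and $p_1V(X)\le\bar V(X)=0$ a.s. $\square$

Additive functions are supplied by the Gelfand theory of the convolution algebra $M(\mathbf R)$ of finite complex measures. We recall the facts needed, see [8, 13, 18].

A *generalized character* is a family $\chi=(\chi_\mu)$, indexed by the finite positive measures, with $\chi_\mu\in L^\infty(\mu)$, $|\chi_\mu|\le1$ and $\chi_{\delta_0}=1$, such that

- $\chi_\nu=\chi_\mu$ holds $\nu$-a.e. whenever $\nu\ll\mu$;
- $\chi_{\mu*\nu}(x+y)=\chi_\mu(x)\chi_\nu(y)$ holds $\mu\times\nu$-a.e.

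By Šreider's theorem, the non-zero complex homomorphisms of $M(\mathbf R)$ are exactly the maps $\mu\mapsto\chi(\mu):=\int\chi_{|\mu|}\,d\mu$. Products and moduli of generalized characters are generalized characters. The set $\mathcal G^+$ of non-negative ones is compact in the Gelfand topology. Each $\chi\in\mathcal G^+$ equals 1 on point masses, since $\chi(\delta_x)\chi(\delta_{-x})=1$.

An element $h\in\mathcal G^+$ is a *critical point* if it is not in the closure of $\{\chi\in\mathcal G^+:\chi\le h,\ \chi\ne h\}$. Taylor proved that the critical points of the measure algebra of a locally compact abelian group correspond to the locally compact group topologies at least as fine as the given one. On $\mathbf R$ these are the usual and the discrete topology, and his theorem reads as follows.

**Proposition 1** (Taylor [17, 18]; see also [13]) *The only critical points of $M(\mathbf R)$ are the constant $1$ and the generalized character $h_d$ which equals $1$ on discrete measures and $0$ on continuous measures.*

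The law $F$ is called *spread out* if some convolution power of $F$ is not singular with respect to Lebesgue measure.

**Corollary 1** *If $\Delta_n\to0$, then $F$ is discrete or spread out.*

**Proof.** Let $\lambda$ be a probability measure dominating the countably many laws of the r.v.'s $k_1X_1+\dots+k_nX_n+jb_n$. For $\chi\in\mathcal G^+$, a Borel version of $V=-\log\chi_\lambda$ is additive, and $\chi(F)=Ee^{-V(X)}$. By Lemmas 2 and 3, either $\chi(F)=1$ or $\chi(F)\le1-\delta$.

The set $\mathcal E:=\{\chi\in\mathcal G^+:\chi(F)=1\}$ is compact and closed under products. So the closed sets $\{\chi\in\mathcal E:\chi\le\chi'\}$, $\chi'\in\mathcal E$, have the finite intersection property, and $\mathcal E$ has a least element $h$. Every other $\chi\le h$ in $\mathcal G^+$ has $\chi(F)\le1-\delta$. Hence $h$ is critical.

If $h=h_d$, then $F$ is discrete. Suppose that $h=1$ and that all powers of $F$ are singular. Then $F$ has spectral radius 1 in $M(\mathbf R)/L^1(\mathbf R)$. So some generalized character $\chi$ vanishes on $L^1(\mathbf R)$ and satisfies $|\chi(F)|=1$. Then $|\chi|\in\mathcal E$ and $|\chi|\ne1$, which contradicts $h=1$. $\square$

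**Definition 3** A law $F$ has *finite rank* if it is discrete and the group $H$ generated by the differences of its atoms is finitely generated. In that case we fix an atom $x_0$ and a basis $\alpha=(\alpha_1,\dots,\alpha_d)$ of $H$, and write
$$X_i=x_0+\langle\alpha,\xi_i\rangle$$
with uniquely determined $\xi_i\in\mathbb Z^d$. If $F$ is spread out, we put $H=\mathbf R$, $d=1$, $x_0=0$, $\alpha=1$ and $\xi_i=X_i$. In both cases we call $\xi_i$ the *coordinates* of $X_i$.

The criterion will be the following assumption.

**AN:** $F$ is spread out or has finite rank. For all large $n$, $b_n=nx_0+\langle\alpha,\beta_n\rangle$, where $\beta_n\in\mathbf R$ in the first case and $\beta_n\in\mathbb Z^d$ in the second. For some $d\times d$ matrices $\mathbb A_n$,
$$\mathbb A_n(\xi_1+\dots+\xi_n-\beta_n)\xrightarrow{d}N_d(0,\mathbb I).$$

When the coordinates are defined, we put
$$\eta:=\xi_1-\xi_2,\qquad\rho(t):=E(1-\cos\langle t,\eta\rangle),\qquad Q(t):=E(\langle t,\eta\rangle^2\wedge1).$$
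Then $\rho\le2Q$. Moreover $\rho>0$ on $[-\pi,\pi]^d\setminus\{0\}$, because a spread out law is non-lattice, and in the case of finite rank the values of $\eta$ generate $\mathbb Z^d$.

**Proposition 2** (Hahn and Klass [10]) *Let $\eta$ be a symmetric random vector, not concentrated on a proper subspace of $\mathbf R^d$. Sums of independent copies of $\eta$ can be normalized by matrices to converge to a non-degenerate normal law iff*
$$P(|\langle t,\eta\rangle|>1)=o(Q(t))\qquad\text{as }t\to0.\tag{10}$$

The proof of the next lemma uses the familiar effect of a few outlying observations on the bootstrap, compare [7, 11, 14].

**Lemma 4** *If $\Delta_n\to0$, then $F$ is spread out or has finite rank, $b_n\in nx_0+H$ for all large $n$, and (10) holds.*

**Proof.** By Corollary 1, $F$ is spread out or discrete. If it is discrete, define $H$ and $x_0$ as above, without yet knowing that $H$ is finitely generated. Since $T_n\in H$, (3) forces $b_n\in nx_0+H$ for large $n$.

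Let $\gamma_j$ be Borel characters of $H$, extended by zero outside $H$. Suppose that $n_j\to\infty$ and that $n_jE|\gamma_j(X_1-X_2)-1|^2$ is bounded. We claim that
$$n_jP(|\gamma_j(X_1-X_2)-1|>\varepsilon)\to0\qquad\text{for every }\varepsilon>0.\tag{11}$$

Write $n=n_j$, $Y_i=\gamma_j(X_i-x_0)$ and $y=EY_1$. Then $E|Y_1-y|^2=1-|y|^2=O(1/n)$, so
$$|E\gamma_j(S_n-b_n)|=|y|^n\ge c_0$$
for large $j$. Also $\gamma_j(T_n)=\prod_iY_i^{K_i}$. If (11) fails, then $nP(|Y_1-y|>\varepsilon/2)$ is bounded away from zero along a subsequence, while $P(|Y_1-y|<\varepsilon/4)\to1$. So for each fixed $k$, with probability bounded away from zero, the sample contains $k$ disjoint pairs with $|Y_i-Y_{i'}|>\varepsilon/4$.

Apply (W2) to these pairs. A pair with total 1 contributes a factor of modulus $|Y_i+Y_{i'}|/2\le\theta:=(1-\varepsilon^2/64)^{1/2}$. By (W1), on the above event
$$|E^*\gamma_j(T_n)|\le\big(1-2e^{-2}(1-\theta)\big)^k+o(1).$$
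For large $k$ this contradicts $\Delta_n\to0$, and (11) follows.

Suppose that $F$ is discrete and $H$ is not finitely generated. Enumerate the values of $X_1-X_2$, and let $H_j$ be generated by the first $j$ of them. Then $0<q_j:=P(X_1-X_2\notin H_j)\to0$. For $x\in H\setminus H_j$, the Haar average of $|\gamma(x)-1|^2$ over the characters of the discrete group $H/H_j$ is 2. So $|\gamma(x)-1|>1$ on a set of Haar measure at least $1/3$. By Fubini's theorem some $\gamma_j$, trivial on $H_j$, has $P(|\gamma_j(X_1-X_2)-1|>1)\ge q_j/3$. This contradicts (11) with $n_j=\lceil1/q_j\rceil$.

Finally let $0\ne t_j\to0$ and $n_j=\lceil1/Q(t_j)\rceil$. For each $u\in[0,1]$, (11) gives
$$n_jP\big(|e^{\mathrm iu\langle t_j,\eta\rangle}-1|>1/2\big)\to0,$$
and by Chebyshev's inequality these quantities are bounded uniformly in $u$. For $|z|>1$ we have $\int_0^1|e^{\mathrm iuz}-1|^2du\ge2(1-\sin1)>0.3$. Hence $|e^{\mathrm iuz}-1|>1/2$ on a set of $u\in[0,1]$ of measure at least $0.01$. Integration in $u$ gives (10). $\square$

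The next two lemmas serve the converse. If $F$ has finite rank, let $\zeta_0=0$. If $F$ is spread out, let $\zeta_0$ be independent of everything else, with density proportional to $(\sin(x/2)/x)^4$. Then $E|\zeta_0|<\infty$, and its ch.f. vanishes outside $[-2,2]$.

**Lemma 5** *Under AN,*
$$\|\mathcal L(T_n+\zeta_0\mid\mathbf X_n)-\mathcal L(S_n-b_n+\zeta_0)\|\to0$$
*in probability. If also $E|\xi_1|^2<\infty$, the convergence is almost sure.*

**Proof.** Let $g_n$ be the ch.f. of $\sigma_n:=\sum_i\xi_i-\beta_n$, and let $f_n^*$ be the conditional ch.f. of $\tau_n:=\sum_iK_i\xi_i$. Since $|g_n|^2=(1-\rho)^n$, we have
$$n\rho(\mathbb A_n^Tu)\to|u|^2\quad\text{locally uniformly in }u.\tag{12}$$
Hence $\mathbb A_n$ is invertible for large $n$. Also $\mathbb A_n\to0$, because $\rho$ is bounded away from zero on each small sphere around the origin.

By Proposition 2, (10) holds. Now
$$3\rho(t)\ge Q(t)-P(|\langle t,\eta\rangle|>1),\qquad Q(t/2)\le Q(t)/4+P(|\langle t,\eta\rangle|>1).$$
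So $\rho$ and $Q$ are comparable on $[-\pi,\pi]^d$, and $Q(t/2)\le Q(t)/2$ for small $t$. As $Q$ is non-decreasing along rays, $\rho(t/r)\le C\rho(t)/r$ for $r\ge1$ and $t\in[-\pi,\pi]^d$. Let $\mathcal U_n:=\{u:\mathbb A_n^Tu\in[-\pi,\pi]^d\}$. Taking $r=|u|$ and using (12) on the unit sphere, we get for large $n$
$$n\rho(\mathbb A_n^Tu)\ge c_0|u|,\qquad u\in\mathcal U_n,\ |u|\ge1.\tag{13}$$

Fix $u$ and put $y_j=\langle\mathbb A_n^Tu,\xi_j\rangle$, with average $\bar y$. This is an infinitesimal array whose centred sums tend to $N_1(0,|u|^2)$. The normal convergence criterion and Raikov's theorem [12] give $\max_j|y_j|\to0$ and $\sum_j(y_j-\bar y)^2\to|u|^2$ in probability. Therefore
$$f_n^*(\mathbb A_n^Tu)=\Big(\frac1n\sum_je^{\mathrm i(y_j-\bar y)}\Big)^n\xrightarrow{P}e^{-|u|^2/2}.$$

For domination, put $w_j:=1-|\cos(\langle t,\xi_{2j}-\xi_{2j-1}\rangle/2)|$, so that $Ew_j\ge\rho(t)/4$. Grouping the observations in pairs gives $|f_n^*(t)|\le\exp(-2\sum_{j\le n/2}w_j)$. Since $e^{-2w}\le1-w/2$ on $[0,1]$, we obtain $E|f_n^*(t)|\le e^{-n\rho(t)/24}$ for $n\ge2$. The same bound holds for $|g_n(t)|$. By (13) and dominated convergence,
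$$\int_{\mathcal U_n}\Big(|f_n^*(\mathbb A_n^Tu)-e^{-|u|^2/2}|+|g_n(\mathbb A_n^Tu)-e^{-|u|^2/2}|\Big)du\xrightarrow{P}0.\tag{14}$$

Suppose that $E|\xi_1|^2<\infty$, and let $\Sigma$ be the non-singular covariance matrix of $\xi_1$. By (12), $n\mathbb A_n\Sigma\mathbb A_n^T\to\mathbb I$. Almost surely the sample covariance tends to $\Sigma$ and $\max_{j\le n}|\xi_j|=o(\sqrt n)$. So almost surely the pointwise convergence above holds for all $u$. By the uniform strong law, the empirical ch.f. and its derivatives of orders one and two converge a.s., uniformly on $[-\pi,\pi]^d$. Thus $\rho_n:=1-|f_n^*|^{2/n}$ satisfies $|\rho_n(t)-\rho(t)|\le o(1)|t|^2$ there. Since $\rho(t)\ge c_0|t|^2$ on the cube, eventually $|f_n^*|\le e^{-n\rho/4}$. Hence (14) holds almost surely.

Let $\zeta'=\zeta_0$ if $F$ is spread out. If $F$ has finite rank, let $\zeta'$ be independent and uniform on $[0,1)^d$. Apply Fourier inversion, on $\mathbf R$ or on $\mathbb Z^d$ respectively. By (14) and $\mathbb A_n\to0$, the conditional density of $\mathbb A_n(\tau_n+\zeta')$ and the density of $\mathbb A_n(\sigma_n+\zeta')$ both tend uniformly to the standard normal density, in the stated mode. By Scheffé's lemma they also converge in $L^1$. In the case of finite rank, adding $\zeta'$ does not change the distance between laws on $\mathbb Z^d$. The lemma follows. $\square$

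It remains to remove the smoothing. We call a r.v. *$\varepsilon$-smooth* if its law is at least $\varepsilon$ times Lebesgue measure on some interval of length $\varepsilon$. If $F$ is spread out, then some $S_r$ is $\varepsilon$-smooth for some $\varepsilon>0$, since the convolution of two bounded integrable functions is continuous.

**Lemma 6** *Let $X_1,\dots,X_n$ be independent, not necessarily identically distributed. Suppose there is a set $\mathcal I$ of at least $\varepsilon n$ indices such that the sum of any $r$ of the $X_i$, $i\in\mathcal I$, is $\varepsilon$-smooth. For a real $c\in\mathcal B$ and an integrable r.v. $\zeta$, put $\tilde c(x):=c(x)-Ec(x+\zeta)$. Then*
$$\sup_x|E\tilde c(x+S_n)|+\big(E|E^*\tilde c(T_n)|^4\big)^{1/4}\le C(\varepsilon,r)\,\frac{1+E|\zeta|}{\sqrt n}.$$

**Proof.** Let $Z$ be a sum of $m\ge1$ of the $X_i$, $i\in\mathcal I$, and group the terms into blocks of size $r$. The law of each block sum is a mixture in which a uniform law on an interval of length $\varepsilon$ has weight $\varepsilon^2$. Except with probability $Ce^{-c_0m}$, at least $c_0m$ blocks use this component. The sum of these uniform r.v.'s has a unimodal density bounded by $C/\sqrt m$, so a shift by $a$ changes its law by at most $C|a|/\sqrt m$ in norm. Hence
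$$\sup_x|E\tilde c(x+Z)|\le C(1+E|\zeta|)/\sqrt m.\tag{15}$$
This bounds the first term.

Take four independent copies $(K_i^{(l)})_i$ of the weights, with corresponding sums $T^{(l)}$, $l=1,\dots,4$. Then
$$E|E^*\tilde c(T_n)|^4=E\prod_{l=1}^4\tilde c(T^{(l)}).$$
Let $\mathcal I_l$ consist of those $i\in\mathcal I$ for which $K_i^{(l)}=1$ and the other three weights are zero. By (W1), $E|\mathcal I_l|\ge2c_0n$ for large $n$. Changing one of the $4n$ draws changes $|\mathcal I_l|$ by at most 2. By the bounded differences inequality, all four sets have at least $c_0n$ elements except with exponentially small probability.

Condition on the weights and on the observations outside $\bigcup_l\mathcal I_l$. The four sums are then independent, and $T^{(l)}$ is a constant plus $\sum_{i\in\mathcal I_l}X_i$. Applying (15) to each factor completes the proof. $\square$

**Theorem 1** (Weak approach in probability without normalization) *Let $X_1,X_2,\dots$ be i.i.d. with a non-degenerate law $F$, and let $(b_n)$ be real constants. The following are equivalent:*

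*(i) $\mathcal L(T_n\mid\mathbf X_n)\xrightarrow{wa(P)}\mathcal L(S_n-b_n)$;*

*(ii) $P^*(T_n\in B)-P(S_n-b_n\in B)\xrightarrow{P}0$ for every Borel set $B$;*

*(iii) $\Delta_n\to0$;*

*(iv) assumption AN holds.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by uniform approximation with simple functions. By Lemma 1, (i) implies (iii).

Assume (iv). For real $c\in\mathcal B$ and $\zeta=\zeta_0$, the left side of (2) equals
$$\big[E^*c(T_n+\zeta_0)-Ec(S_n-b_n+\zeta_0)\big]+E^*\tilde c(T_n)-E\tilde c(S_n-b_n).\tag{16}$$
By Lemma 5 the bracket tends to zero in mean, uniformly in $c$. The other terms vanish if $F$ has finite rank, and are controlled by Lemma 6 if $F$ is spread out. This proves (iii).

Assume (iii). By Lemma 4 the coordinates are defined and $b_n=nx_0+\langle\alpha,\beta_n\rangle$ as in AN. By Lemma 4 and Proposition 2, there are matrices $\mathbb A_n$ such that the symmetrization of $\mathbb A_n\sum_i\xi_i$ tends in law to $N_d(0,2\mathbb I)$. After subtracting coordinatewise medians, the vectors $\mathbb A_n\sum_i\xi_i$ are tight. By Cramér's decomposition theorem every limit law is normal, and hence is $N_d(0,\mathbb I)$.

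As after (12), $\mathbb A_n$ is eventually invertible and tends to zero. So the centring can be written as $\mathbb A_n\beta_n'$, and $\beta_n'$ can be rounded to a point of $\mathbb Z^d$ without affecting the limit. Thus AN holds for $b_n':=nx_0+\langle\alpha,\beta_n'\rangle$, and (iii) holds for both $(b_n)$ and $(b_n')$. By (3),
$$\|\mathcal L(S_n-b_n)-\mathcal L(S_n-b_n')\|\to0.$$
Passing to coordinates shows that the normal limit also holds with $\beta_n$. This is (iv). $\square$

**Remark.** Property (iii) is preserved when a non-random Borel map, depending on $n$, is applied to both sums. So weak approach without normalization implies weak approach under every non-random normalization. The rounding argument also shows that suitable $b_n$ exist exactly when $F$ is spread out or has finite rank and $\xi_1$ is attracted to $N_d(0,\mathbb I)$ under matrix normalization. $\square$

**Theorem 2** (Almost sure weak approach without normalization) *In the setting of Theorem 1 the following are equivalent:*

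*(i) $\mathcal L(T_n\mid\mathbf X_n)\xrightarrow{wa(as)}\mathcal L(S_n-b_n)$;*

*(ii) for every Borel set $B$, $P^*(T_n\in B)-P(S_n-b_n\in B)\to0$ almost surely;*

*(iii) assumption AN holds and $E|\xi_1|^2<\infty$.*

**Proof.** Statements (i) and (ii) are equivalent by Lemma 1 and uniform approximation. Under (iii), the bracket in (16) tends to zero a.s. by Lemma 5. If $F$ is spread out, Lemma 6 shows that the last term tends to zero and that $E|E^*\tilde c(T_n)|^4=O(n^{-2})$. The Borel–Cantelli lemma now gives (ii).

Assume (i). Then AN holds by Theorem 1. Let $\ell(x)$ be one fixed coordinate of $x\in H$ in the basis $\alpha$, with $\ell=0$ outside $H$, and put $Y_i=\ell(X_i-x_0)$. By AN there are $a_n\to\infty$ such that $\ell(S_n-b_n)/a_n$ tends in law to a standard normal r.v. $N$.

Apply Lemma 1 to $c(x)=(1+|\ell(x)|)^{\mathrm iu}$, which does not depend on $n$, and multiply by $a_n^{-\mathrm iu}$. For every real $u$ we get
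$$E^*\exp\Big(\mathrm iu\log\frac{1+|\ell(T_n)|}{a_n}\Big)\to E|N|^{\mathrm iu}\quad\text{a.s.}$$
By Fubini's theorem, almost surely this holds for almost all $u$. The usual tail inequality for ch.f.'s then shows that, almost surely, the conditional laws of $\ell(T_n)/a_n$ are tight. By (W2) for the pair $\{1,n\}$ with total 1,
$$P^*\big(|\ell(T_n)|\ge|Y_n-Y_1|/2\big)\ge e^{-2}-o(1).$$
Hence $\sup_n|Y_n|/a_n<\infty$ a.s. By the second Borel–Cantelli lemma, $\sum_nP(|Y_1|>ka_n)<\infty$ for some $k\ge1$.

We finish along the lines of Giné and Zinn [7]. Suppose that $EY_1^2=\infty$, and put $L(y):=E(Y_1^2\wedge y^2)$ and $\Phi(y):=y^2/L(y)$, with $\Phi(0)=0$. Both functions are non-decreasing, and the normal convergence criterion gives $\Phi(a_n)\sim n$. Thus $\Phi(ka_n)\le2k^2n$ for large $n$, and the convergence of the last series implies $E\Phi(|Y_1|)<\infty$. But for every $y_0$,
$$E\big[\Phi(|Y_1|)I(|Y_1|>y_0)\big]\ge\frac{E[(Y_1^2\wedge y^2)I(|Y_1|>y_0)]}{L(y)}\to1\qquad\text{as }y\to\infty.$$
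This is a contradiction. So every coordinate has a finite second moment. $\square$

**Examples.**

(a) If $F$ has a density and finite variance, Theorem 2 applies with $b_n=nEX$. Yet the two laws in (2) are mutually singular for every sample.

(b) If $F$ is not discrete and all its convolution powers are singular, then for every $(b_n)$ there is a single bounded continuous $c$ for which (2) fails in probability. The Cantor law is an example.

(c) The same failure occurs if the atoms of a discrete $F$ are the points $\pm1/k$, $k\ge1$, whatever their positive probabilities, since then $H=\mathbb Q$.

(d) The uniform law on $\{0,\pm1,\pm\sqrt2\}$ has finite rank, with $d=2$, and satisfies the conditions of Theorem 2 with $b_n=0$. $\square$

We end with the scheme of series of [1]. For each $n$ let $U_{1n},\dots,U_{nn}$ be independent, with $EU_{in}=0$ and
$$\sup_{i,n}E|\sqrt nU_{in}|^{2+\delta}<\infty\qquad\text{for some }\delta>0.$$
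Put $U_n:=\sum_iU_{in}$ and $U_n^{*0}:=\sum_iK_iU_{in}$. The CLRT ([1], Theorem 3) states that $E^*c(U_n^{*0})-Ec(U_n)\xrightarrow{P}0$ for every bounded continuous $c$.

**Theorem 3** (The CLRT for Borel functions) *In this scheme, suppose that for some $\varepsilon>0$ and all large $n$ at least $\varepsilon n$ of the r.v.'s $\sqrt nU_{in}$ are $\varepsilon$-smooth. Then*
$$\sup_{c\in\mathcal B}E\big|E^*c(U_n^{*0})-Ec(U_n)\big|\to0 .$$
*In particular, the weak approach in the CLRT persists when both sums are multiplied by arbitrary constants depending on $n$.*

**Proof.** It suffices to consider real $c$. For $\theta>0$ put $c_\theta(x):=Ec(x+\theta N)$, with $N$ standard normal. Apply Lemma 6 with $X_i=\sqrt nU_{in}$, $r=1$, $\zeta=\theta\sqrt nN$ and the function $c(\cdot/\sqrt n)$. It shows that replacing $c$ by $c_\theta$ changes the expectation in the theorem by at most $C(\theta+n^{-1/2})$.

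For fixed $\theta$, the functions $c_\theta$ are bounded by 1 and have Lipschitz constant at most $1/\theta$. Also $E(U_n^{*0})^2\le EU_n^2\le C$. By Chebyshev's inequality and the Arzelà–Ascoli theorem, the supremum over these functions reduces, up to an arbitrarily small error, to a maximum over finitely many of them. This maximum tends to zero by the CLRT. Letting $\theta\to0$ completes the proof. $\square$
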